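\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsmath}
\theoremstyle{plain}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[On the observation time in spectral estimation]{On the observation time in the Boundary Control approach to spectral estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\noindent {\bf Abstract.} We study the recovery of the spectrum of a semigroup generator $A$ from one observed trajectory with an unknown source. Suppose that $A$ has discrete spectrum and complete root vectors, and that the dual system is spectrally controllable in time $T$. If the observation has $m$ components, we prove that the equations of the Boundary Control (BC) method give exactly the excited eigenvalues and their orders from a record of any length greater than $(m+1)T$. For a dense $G_\delta$ set of sources any length greater than $T$ suffices, even if the observation is infinite dimensional. Both bounds are sharp. The theorem of Avdonin, Mikhaylov and Mikhaylov required a Riesz basis, a scalar observation and a record of length $2T$. For a system that is exactly controllable in a time less than $T$ we also find, for each nonzero source, the critical record length for identification among all systems exactly controllable in time $T$.

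\section{Introduction.}

A sum of $N$ exponentials with unknown exponents and amplitudes is determined by $2N$ equally spaced samples. Finding its parameters is the classical problem of spectral estimation. The Boundary Control method \cite{B07} was brought to this problem in \cite{ABN,AB} and was extended to infinite sums in \cite{AGM,AM}. There the number $N$ is replaced by the length $T$ of an interval on which the exponentials are minimal, and the signal is needed on $(0,2T)$.

Infinite sums arise as observations of a dynamical system
\begin{equation}\label{sys}
u_t=Au,\quad t>0,\qquad u(0)=a,\qquad y(t)=Ou(t)\in Y,
\end{equation}
in which the operators $A$, $O$ and the source $a$ are unknown, see \cite{AMR,MM}. Given $y$ on $(0,T+S)$, the BC method looks for the spectrum of $A$ by solving the generalized spectral problem
\begin{equation}\label{pencil}
\Bigl(\frac{d}{d\tau}-\lambda\Bigr)\int_0^T\la y(t+\tau),f(t)\ra\,dt=0,\qquad 0<\tau<S.
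\end{equation}
Avdonin, Mikhaylov and Mikhaylov \cite[Theorem 1]{AMM} justified this for $S=T$ and non-selfadjoint $A$. They assumed that the root vectors of $A$ form a Riesz basis in a Hilbert space, that the observation is scalar, that no Fourier coefficient of $a$ vanishes, and that the dual system is spectrally controllable in time $T$ by controls from $H^1_0$.

In this paper we show that the right choice of $S$ is governed by the \emph{spanning time} $s(a)$. This is the infimum of those $S$ for which the states $u(\tau)$, $0\leqslant\tau\leqslant S$, have the same closed span as the whole trajectory. Let $A$ be a generator with discrete spectrum in a Banach space, and let the dual system be spectrally controllable in time $T$. Theorem \ref{main} states that for any source, any Hilbert space $Y$ and any $S>s(a)$, the eigenvalues of (\ref{pencil}) are exactly the eigenvalues of $A$ excited by $a$, with the correct orders. If the root vectors of $A$ are complete, then
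\begin{itemize}
\item[1)] $s(a)\leqslant mT$ for every source, provided that $\dim Y=m<\infty$;
\item[2)] $s(a)=0$ for a dense $G_\delta$ set of sources, whatever $Y$ is.
\end{itemize}
Thus a record of length $(m+1)T+\varepsilon$ serves all sources, and one of length $T+\varepsilon$ serves a residual set of them. With controls from $H_0^1$ one may take $S=mT$, so the theorem of \cite{AMM} is contained in the case $m=1$. Neither length can be reduced by any method, and for $m\geqslant2$ the statement with $S=T$ is false (Example \ref{circle}).

For exactly controllable systems we obtain a threshold for each individual source, without assumptions on the spectrum. Suppose that the dual system is exactly controllable in some time less than $T$, and that $a\ne0$. Among all systems exactly controllable in time $T$, a record longer than $T+s(a)$ determines the whole observation, and a shorter record does not (Theorem \ref{time}).

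Several of the ideas come from elsewhere. The length $T+s(a)$ is a continuous counterpart of the sum of the observability and controllability indices in partial realization theory \cite{Te}, and the uniqueness part of Theorem \ref{time} follows the rank stabilization argument of that theory. For spectral recovery from one trajectory in finite dimensions see \cite{CT,Ou}. Compactly supported annihilators are the basic tool for mean periodic functions \cite{Ka} and in Yamamoto's theory of pseudo-rational systems \cite{Ya1,Ya2}; we construct one, with a bound on its support, from the spectral controls. The spanning condition is a version of the data informativity of L\'opez-Montero \cite{LM}, who also uses an exponential identity related to (\ref{pencil}) as a test of controllability. That short pieces of analytic trajectories are spanning is well known in dynamical sampling \cite{AHP,Ou}. The extension in time of passive data for the heat and Schr\"odinger equations is studied in \cite{CJLTZ}. We have not found the statements 1), 2) or the threshold $T+s(a)$ in the literature.

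In the second section we estimate the spanning time. The third section contains the main theorem and a formula which extends the observation. In the fourth section we find the minimal length of the record and give the examples. The last section treats the multidimensional wave equation and the first order hyperbolic system from \cite{AMM}, for which we obtain the sharp observation times.

\section{The spanning time of a source.}

Let $A$ generate a $C_0$-semigroup $e^{tA}$ in a complex Banach space $H$, and let $Y$ be a complex Hilbert space. The brackets $\la\cdot,\cdot\ra$ denote the bilinear pairing of a space with its dual, and adjoints are taken with respect to it. The operator $O:D(A)\to Y$ is always assumed to be bounded in the graph norm and admissible \cite{TW}. The latter means that $a\mapsto y^a(t):=Oe^{tA}a$ extends to a bounded operator $\OO^T:H\to L_2(0,T;Y)$ for every $T>0$. Then
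\[
y^{e^{\tau A}a}=y^a(\tau+\cdot),\qquad (y^a)'=y^{Aa}\quad\text{for }a\in D(A).
\]

A \emph{control} is a compactly supported function $f\in L_2(0,\infty;Y^*)$. Controls given on $(0,T)$ are extended by zero. We define $Wf\in H^*$ by
\[
\la a,Wf\ra=\int_0^\infty\la y^a(t),f(t)\ra\,dt,\qquad a\in H.
\]
Up to sign, $Wf$ is the state at $t=0$ of the dual system $v_t+A^*v=O^*f$, $v(T)=0$. This system is \emph{exactly controllable} in time $T$ if $W$ maps $L_2(0,T;Y^*)$ onto $H^*$. An equivalent condition is that $\OO^T$ be bounded from below.

We say that the spectrum of $A$ is \emph{discrete} if it consists of isolated eigenvalues of finite algebraic multiplicity. In this case $R(z)=(z-A)^{-1}$ is meromorphic in $\C$. Let $P_\lambda$ be the Riesz projection at $\lambda$, with $P_\lambda=0$ for $\lambda$ in the resolvent set $\rho(A)$. The root subspaces of $A$ and $A^*$ are $P_\lambda H$ and $P_\lambda^*H^*$. The root vectors of $A$ are \emph{complete} if their span is dense, and those of $A^*$ are \emph{total} if they separate the points of $H$. The dual system is \emph{spectrally controllable} in time $T$ if every root vector of $A^*$ equals $Wf$ for some $f\in L_2(0,T;Y^*)$, cf.\ \cite{AI}.

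For compactly supported $f$ we put $\wh f(z)=\int e^{zt}f(t)\,dt$. The Laplace transform is $\Lp g(z)=\int_0^\infty e^{-zt}g(t)\,dt$. For a compactly supported scalar $\mu\in L_1(0,\infty)$ we put $\wh\mu(A)x=\int\mu(t)e^{tA}x\,dt$. Fubini's theorem and integration by parts give
\begin{equation}\label{rules}
W(\mu*f)=\wh\mu(A)^*Wf,\qquad Wf'=-A^*Wf\quad\text{for }f\in H^1_0(0,T;Y^*).
\end{equation}

Let $H_a^S$ be the closed span of $\{e^{\tau A}a:0\leqslant\tau\leqslant S\}$, and let $H_a$ be the closed span of $\{e^{\tau A}a:\tau\geqslant0\}$. The spanning time is
\[
s(a)=\inf\{S>0:\ H_a^S=H_a\}\in[0,\infty].
\]
For $\psi\in H^*$ we write $h_\psi(\tau)=\la e^{\tau A}a,\psi\ra$, $\tau\geqslant0$. By the Hahn--Banach theorem, $H_a^S=H_a$ if and only if every $h_\psi$ that vanishes on $[0,S]$ vanishes identically.

\begin{proposition}\label{baire}
If the root vectors of $A$ are complete, or if $A$ generates a group, then $\{a:s(a)=0\}$ is a dense $G_\delta$ subset of $H$.
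\end{proposition}

\begin{proof}
For rational $t>0$ and $n,j\in\mathbb N$, let $G_{t,n,j}$ be the set of those $a$ for which
\[
\Bigl\|e^{tA}a-\sum_ic_ie^{\tau_iA}a\Bigr\|<\frac1j
\]
with some finite collection of $c_i\in\C$ and $\tau_i\in[0,1/n]$. This set is a union of open sets. Since trajectories are continuous, the intersection of all $G_{t,n,j}$ is $\{a:s(a)=0\}$.

If the trajectory of $a$ is real analytic, then so is every $h_\psi$, and $s(a)=0$. It remains to see that such $a$ are dense. In the first case we take finite sums of root vectors. In the second case we take $\sqrt{n/\pi}\int_\R e^{-nt^2}e^{tA}x\,dt$, $x\in H$; these vectors have entire trajectories and tend to $x$.
\end{proof}

The bound for arbitrary sources rests on two lemmas. In the first we use Titchmarsh's theorem \cite{Ti}: if two locally integrable functions on $[0,\infty)$ have zero convolution, then one of them is zero.

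\begin{lemma}\label{titch}
Let $0\ne\mu\in L_1(0,S)$, and let $g\in C[0,\infty)$ vanish on $[0,S]$. If $\int_0^S\mu(t)g(t+\tau)\,dt=0$ for all $\tau\geqslant0$, then $g=0$.
\end{lemma}

\begin{proof}
Put $\mu_1(t)=\mu(S-t)$ for $0<t<S$, $\mu_1(t)=0$ for $t>S$, and $g_1(t)=g(S+t)$. As $g=0$ on $[0,S]$, the integral in the statement equals $(\mu_1*g_1)(\tau)$. Hence $g_1=0$.
\end{proof}

Let $\dim Y=m<\infty$, and identify $Y^*$ with $\C^m$. Denote by $N_T$ the set of all $q\in L_2(0,T;\C^m)$ with $Wq=0$. We call a control $f$ \emph{$T$-dependent} if $\wh f$ is a finite linear combination, with meromorphic coefficients, of the functions $\wh q$, $q\in N_T$.

\begin{lemma}\label{det}
There is a nonzero $\mu\in L_1(0,mT)$ such that $\wh\mu(A)^*Wf=0$ for every $T$-dependent control $f$.
\end{lemma}

\begin{proof}
If $N_T=\{0\}$, then $f=0$ and any $\mu$ will do. Otherwise we choose $q_1,\dots,q_r\in N_T$ whose transforms form a basis in the span of $\{\wh q:q\in N_T\}$ over the field of meromorphic functions. Here $1\leqslant r\leqslant m$. The $m\times r$ matrix with the columns $\wh q_i$ has a nonzero minor of order $r$. This minor is $\wh\mu$, where $\mu$ is the same determinant formed from the components of the $q_i$, with convolution in place of multiplication. Thus $\mu$ is integrable, nonzero, and supported in $[0,rT]$.

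Let $f$ be $T$-dependent, so that $\wh f$ is a combination of the $\wh q_i$. Finding the coefficients by Cramer's rule from the chosen rows, we get $\wh\mu\wh f=\sum_i\wh c_i\wh q_i$. Here $c_i$ is the convolution determinant with $q_i$ replaced by $f$; it is integrable and has compact support in $[0,\infty)$. Hence $\mu*f=\sum_ic_i*q_i$, and by (\ref{rules})
\[
\wh\mu(A)^*Wf=\sum_i\wh c_i(A)^*Wq_i=0.\qedhere
\]
\end{proof}

\begin{proposition}\label{bound}
Let $\dim Y=m<\infty$, and let one of the following conditions hold:
\begin{itemize}
\item[a)] the spectrum of $A$ is discrete, the root vectors of $A$ are complete or those of $A^*$ are total, and the dual system is spectrally controllable in time $T$;
\item[b)] the dual system is exactly controllable in time $T$.
\end{itemize}
Then for every $S>mT$ there is a nonzero $\mu\in L_1(0,S)$ with $\wh\mu(A)=0$, and $s(a)\leqslant mT$ for all $a\in H$. If in a) the controls can be chosen in $H_0^1(0,T;Y^*)$, then such a $\mu$ exists for $S=mT$ as well.
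\end{proposition}

\begin{proof}
We begin with a) and controls from $H_0^1$. We show by induction on $n$ that every $f\in H_0^1(0,T;Y^*)$ with $Wf\in\ker(A^*-\lambda)^n$ is $T$-dependent. For $n=0$ we have $f\in N_T$. For $n\geqslant1$ put $g=-f'-\lambda f$. Then
\[
\wh g(z)=(z-\lambda)\wh f(z),\qquad Wg=(A^*-\lambda)Wf\in\ker(A^*-\lambda)^{n-1}.
\]
Choose $f_1\in H^1_0(0,T;Y^*)$ with $Wf_1=Wg$. It is $T$-dependent by induction, and $g-f_1\in N_T$. So $g$ is $T$-dependent, and hence so is $f$.

The function $\mu$ of Lemma \ref{det} therefore satisfies $\wh\mu(A)^*P_\lambda^*=0$. This means that $P_\lambda\wh\mu(A)=\wh\mu(A)P_\lambda=0$ for all $\lambda$. Either completeness or totality now gives $\wh\mu(A)=0$.

Next we consider a) with controls from $L_2$, and put $T'=S/m>T$. For a given $\lambda$ take $\chi\in C_0^\infty(0,T'-T)$ with $\wh\chi(\lambda)\ne0$. The only eigenvalue of $\wh\chi(A)^*$ on the finite dimensional space $P_\lambda^*H^*$ is $\wh\chi(\lambda)$, so this space is mapped onto itself. By (\ref{rules}), each of its elements has the form $W(\chi*f)$ with $f\in L_2(0,T;Y^*)$. Since $\chi*f\in C_0^\infty(0,T';Y^*)$, the previous case applies with $T'$ in place of $T$.

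In the case b) we again put $T'=S/m$. Let $e_1,\dots,e_m$ be the standard basis of $\C^m$. Choose $g_j\in L_2(0,T;\C^m)$ so that $q_j=\mathbf 1_{(T,T')}e_j-g_j$ belongs to $N_{T'}$. For real $z\to+\infty$ the matrix with the columns $\wh q_j(z)$ equals
\[
z^{-1}\bigl(e^{zT'}-e^{zT}\bigr)I+O(e^{zT}),
\]
and so is invertible for large $z$. Thus every control is $T'$-dependent. As $W$ is onto, Lemma \ref{det} gives $\wh\mu(A)=0$.

Finally, $\int\mu(t)h_\psi(t+\tau)\,dt=\la\wh\mu(A)e^{\tau A}a,\psi\ra=0$ for all $\tau\geqslant0$. By Lemma \ref{titch}, $H_a^S=H_a$ for every $S>mT$.
\end{proof}

\begin{remark}\label{auto}
In the case b) the spectrum is automatically discrete. Indeed,
\[
(z-A)\int_0^S\mu(\tau)\int_0^\tau e^{z(\tau-t)}e^{tA}x\,dt\,d\tau=\wh\mu(z)x,\qquad x\in H,
\]
and the double integral commutes with $A$. So $R(z)$ is meromorphic. The operator $O$ is injective on each eigenspace, so the eigenspaces have dimension at most $m$.
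\end{remark}

\begin{remark}\label{type}
Let the spectrum be discrete. If $\psi$ vanishes on $H_a$, then $\la R(z)a,\psi\ra=\Lp h_\psi(z)=0$ for large $\operatorname{Re}z$, and hence in all of $\rho(A)$. Therefore $H_a$ contains all the vectors $(A-\lambda)^kP_\lambda a$. In particular, if $A$ is skew-adjoint in a Hilbert space, then $H_a$ can be identified with $L_2(\nu_a)$, where $\nu_a=\sum_{x\in\R}\|P_{ix}a\|^2\delta_x$, and $e^{\tau A}a$ becomes $e^{i\tau x}$. In this case $s(a)$ is the exponential type of the measure $\nu_a$, which was characterized by Poltoratski \cite{Po}.
\end{remark}

\section{Equations of the BC method.}

In this section $Y$ may be infinite dimensional. We work under the following conditions.

\begin{assumption}\label{A1}
\begin{itemize}
\item[a)] The spectrum of $A$ is discrete.
\item[b)] The dual system is spectrally controllable in time $T$.
\end{itemize}
\end{assumption}

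The \emph{order} of $\lambda\in\C$ in the source $a$ is
\[
n_\lambda(a)=\min\{n\geqslant0:\ (A-\lambda)^nP_\lambda a=0\}.
\]
We call $\lambda$ \emph{excited} if $n_\lambda(a)>0$. For $f\in L_2(0,T;Y^*)$ we put
\begin{equation}\label{conn}
(Cf)(\tau)=\int_0^T\la y^a(t+\tau),f(t)\ra\,dt=\la e^{\tau A}a,Wf\ra=h_{Wf}(\tau).
\end{equation}
This function is continuous, and its values on $[0,S]$ are computed from the record of $y^a$ on $(0,T+S)$. A \emph{chain} of length $n$ of the problem (\ref{pencil}) at the point $\lambda$ is a sequence $f_1,\dots,f_n\in L_2(0,T;Y^*)$ such that, with $f_0=0$,
\begin{equation}\label{chain}
\Bigl(\frac d{d\tau}-\lambda\Bigr)Cf_j=Cf_{j-1}\quad\text{on }(0,S),\qquad Cf_1\not\equiv0\quad\text{on }(0,S).
\end{equation}
The derivative is taken in the sense of distributions. We call $\lambda$ an \emph{eigenvalue} of (\ref{pencil}) if there is a chain at $\lambda$. The condition on $Cf_1$ discards the trivial solutions, which satisfy (\ref{pencil}) for every $\lambda$.

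We say that the problem (\ref{pencil}) is \emph{faithful} if the following holds for every $\lambda\in\C$:
\begin{itemize}
\item[(F1)] the maximal length of a chain at $\lambda$ is $n_\lambda(a)$; in particular, a chain exists only if $\lambda$ is an excited eigenvalue of $A$;
\item[(F2)] if $f_1,\dots,f_n$ is a chain at $\lambda$ and $\psi_j=P_\lambda^*Wf_j$, then the functionals $Wf_j-\psi_j$ and $(A^*-\lambda)\psi_j-\psi_{j-1}$ vanish on $H_a$.
\end{itemize}
When $H_a=H$, condition (F2) says that every chain steers the dual system to a Jordan chain of $A^*$. The converse then follows at once from (\ref{conn}).

\begin{theorem}\label{main}
Under Assumption \ref{A1}, the problem (\ref{pencil}) is faithful for every $a\in H$ and every $S>s(a)$. Moreover:
\begin{itemize}
\item[a)] Let $\dim Y=m<\infty$, and let the root vectors of $A$ be complete or those of $A^*$ be total. Then (\ref{pencil}) is faithful for every source if $S>mT$. The same is true for $S=mT$ if the spectral controls can be chosen in $H_0^1(0,T;Y^*)$.
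\item[b)] Let the root vectors of $A$ be complete, or let $A$ generate a group. Then there is a dense $G_\delta$ set $G\subset H$, depending only on $A$, such that (\ref{pencil}) is faithful for every $a\in G$ and every $S>0$. For these sources the set of its eigenvalues is the whole spectrum of $A$, and the maximal length of a chain at $\lambda$ is the size of the largest Jordan block of $A$ at $\lambda$.
\item[c)] If the dual system is exactly controllable in time $T$ and $0<S<s(a)$, then every point of $\rho(A)$ is an eigenvalue of (\ref{pencil}).
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1. Chains of length $n=n_\lambda(a)\geqslant1$ exist for any $S$.} Choose $\psi\in P_\lambda^*H^*$ with $\la(A-\lambda)^{n-1}P_\lambda a,\psi\ra=1$, and controls $f_j$ with $Wf_j=(A^*-\lambda)^{n-j}\psi$, $j=1,\dots,n$. By (\ref{conn}),
\[
(Cf_j)(\tau)=\la e^{\tau A}(A-\lambda)^{n-j}P_\lambda a,\psi\ra .
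\]
Hence $(Cf_1)(\tau)=e^{\lambda\tau}$, and (\ref{chain}) holds.

\emph{Step 2. For $S>s(a)$, the relations (\ref{chain}) extend to the half-line.} Let $f_1,\dots,f_n$ be any chain at any $\lambda\in\C$. Solving (\ref{chain}), we find that on $[0,S]$ the function $Cf_j$ coincides with
\[
E_j(\tau)=p_j(\tau)e^{\lambda\tau},
\]
where $p_j$ is a polynomial of degree exactly $j-1$. We claim that
\begin{equation}\label{global}
h_{Wf_j}(\tau)=E_j(\tau)\quad\text{for all }\tau\geqslant0,\quad j=1,\dots,n.
\end{equation}
Take $\delta>0$ with $S-n\delta>s(a)$. Let $D$ be the $n$-th power of the operator $g\mapsto g(\cdot+\delta)-e^{\lambda\delta}g$. Then
\[
DE_j=0,\qquad Dh_{Wf_j}=h_\varphi,\quad\text{where }\varphi=\bigl((e^{\delta A}-e^{\lambda\delta})^n\bigr)^*Wf_j .
\]
So $h_\varphi$ vanishes on $[0,S-n\delta]$, and therefore everywhere. The function $g=h_{Wf_j}-E_j$ thus satisfies $Dg=0$ on $[0,\infty)$. This equation expresses $g(\tau+n\delta)$ linearly through $g(\tau),\dots,g(\tau+(n-1)\delta)$. Since $g=0$ on $[0,n\delta]$, we obtain (\ref{global}).

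\emph{Step 3. The identities (\ref{global}) imply faithfulness.} Their Laplace transforms are
\begin{equation}\label{lap}
\la R(z)a,Wf_j\ra=\Lp E_j(z).
\end{equation}
This holds for large $\operatorname{Re}z$, and so as an identity of meromorphic functions in $\C$. The right side is rational, vanishes at infinity, and has a single pole, at $\lambda$, of order $j$. The principal part of $R(z)a$ at $\lambda$ is
\[
R(z)P_\lambda a=\sum_{0\leqslant k<n_\lambda(a)}\frac{(A-\lambda)^kP_\lambda a}{(z-\lambda)^{k+1}} .
\]
Taking $j=n$, we get $n\leqslant n_\lambda(a)$. Together with Step 1 this proves (F1).

The function (\ref{lap}) equals its principal part at $\lambda$, which is $\la R(z)a,\psi_j\ra$ with $\psi_j=P_\lambda^*Wf_j$. By the uniqueness of the Laplace transform, $h_{\psi_j}=h_{Wf_j}=E_j$. With $E_0=0$, it follows that
\[
h_{(A^*-\lambda)\psi_j}=E_j'-\lambda E_j=E_{j-1}=h_{\psi_{j-1}} .
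\]
This proves (F2), and with it the first assertion of the theorem.

\emph{Step 4. Proof of a).} For $S>mT$ we have $S>s(a)$ by Proposition \ref{bound}. Let $S=mT$, with controls from $H_0^1$. The same proposition gives a nonzero $\mu\in L_1(0,S)$ with $\wh\mu(A)=0$. For any chain,
\[
\int_0^S\mu(t)E_j(t)\,dt=\la\wh\mu(A)a,Wf_j\ra=0,\qquad j=1,\dots,n.
\]
The functions $E_1,\dots,E_n$ span the same space as $\tau^ke^{\lambda\tau}$, $0\leqslant k<n$, and this space is invariant under translations. So $\mu$ annihilates all translates of $E_j$. It also annihilates $h_{Wf_j}(\cdot+\tau)$ for $\tau\geqslant0$. Lemma \ref{titch}, applied to $h_{Wf_j}-E_j$, gives (\ref{global}), and we conclude by Step 3.

\emph{Step 5. Proof of b).} Let $k_\lambda$ be the size of the largest Jordan block at an eigenvalue $\lambda$. The bounded operator $(A-\lambda)^{k_\lambda-1}P_\lambda$ is nonzero, so its kernel is closed and nowhere dense. We obtain $G$ by removing these countably many kernels from the set of Proposition \ref{baire}. By Baire's theorem $G$ is a dense $G_\delta$ set. For $a\in G$ we have $s(a)=0$ and $n_\lambda(a)=k_\lambda$.

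\emph{Step 6. Proof of c).} Since $S<s(a)$, there is a $\psi$ for which $h_\psi$ vanishes on $[0,S]$ but not identically. The meromorphic function $\la R(z)a,\psi\ra$ is then nonzero. Let $\lambda\in\rho(A)$. The Taylor coefficients at $\lambda$ cannot all vanish, so there is a least $k\geqslant1$ with $c=\la R(\lambda)^ka,\psi\ra\ne0$. Put $\varphi_j=(R(\lambda)^j)^*\psi$. Then
\[
\lambda h_{\varphi_j}-h_{\varphi_j}'=h_{\varphi_{j-1}},\qquad h_{\varphi_j}(0)=\la R(\lambda)^ja,\psi\ra,\qquad j\geqslant1.
\]
Solving these equations successively on $[0,S]$, we get $h_{\varphi_j}=0$ for $j<k$ and $h_{\varphi_k}(\tau)=ce^{\lambda\tau}$. A control with $Wf=\varphi_k$ is therefore a chain of length one at $\lambda$.
\end{proof}

\begin{remark}
Theorem 1 of \cite{AMM} follows from a) with $m=1$, $S=T$. Its equation becomes (\ref{pencil}) after a shift of the integration variable, the change $\tau\mapsto T-\tau$ and conjugation of $f$. Its hypotheses make the spectrum discrete. Indeed, if $\phi$ is an eigenvector at $\lambda$, then $\la\phi,Wf\ra=(O\phi)\wh f(\lambda)$, and $O\phi\ne0$ by controllability. So a control that produces a nonzero root vector of $A^*$ has an entire transform $\wh f\not\equiv0$ which vanishes at all the other eigenvalues. Further, in \cite{AMM} each eigenvalue has one Jordan block and all Fourier coefficients of $a$ are nonzero. Hence $n_\lambda(a)=\dim P_\lambda H$, and $H_a=H$ by Remark \ref{type}.
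\end{remark}

\begin{remark}
Steps 2 and 3 do not use controllability. So for a discrete spectrum and $S>s(a)$ the problem (\ref{pencil}) has no false eigenvalues, whatever $T$ is. If in addition $H_a=H$, then Assumption \ref{A1}\,b) is necessary for (F1). In that case $n_\lambda(a)=\dim P_\lambda H$, and $W$ maps a chain of this length to a basis of $P_\lambda^*H^*$.
\end{remark}

For $\dim Y=m<\infty$ the observation can be extended without any expansion in root vectors. Suppose that Assumption \ref{A1} holds, that the root vectors of $A^*$ are total, and that $y=y^a$ is known on $(0,T+S)$, where $S>mT$.

\medskip
{\bf Algorithm}
\begin{itemize}
\item[a)] Find the excited eigenvalues and their orders from (\ref{chain}).
\item[b)] Find any nonzero $\mu\in L_1(0,S)$ such that
\begin{equation}\label{annih}
\int_0^S\mu(\tau)y(t+\tau)\,d\tau=0\quad\text{for almost all }t\in(0,T).
\end{equation}
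\item[c)] Recover $y$ on $(0,\infty)$ from
\begin{equation}\label{ext}
\Lp y(z)=\frac1{\wh\mu(z)}\int_0^S\mu(\tau)\int_0^\tau e^{z(\tau-t)}y(t)\,dt\,d\tau .
\end{equation}
\end{itemize}

The left side of (\ref{annih}) is the observation of the source $\wh\mu(A)a$, so a solution exists by Proposition \ref{bound}. Spectral controllability and totality make $\OO^T$ injective. Hence every solution satisfies $\wh\mu(A)a=0$, and (\ref{annih}) holds for almost all $t>0$. Its Laplace transform is (\ref{ext}). Since $\Lp y(z)=OR(z)a$, the principal parts of (\ref{ext}) also give all the amplitudes $O(A-\lambda)^kP_\lambda a$.

\section{The minimal length of the record.}

Theorem \ref{main}\,c) shows that the equations (\ref{pencil}) break down for $S<s(a)$. We now show that the information is then absent from the record itself. We fix $Y$ and denote by $\mathcal K_T$ the class of all triples $(\wt A,\wt O,\wt a)$, in arbitrary state spaces $\wt H$, whose dual systems are exactly controllable in time $T$. The observation of such a triple is denoted by $\wt y$. Nothing is assumed about the spectra, although for $\dim Y<\infty$ they are discrete by Remark \ref{auto}.

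\begin{theorem}\label{time}
Let $(A,O,a)\in\mathcal K_T$ and $y=y^a$.
\begin{itemize}
\item[a)] Let $L>T+s(a)$, and let a triple from $\mathcal K_T$ satisfy $\wt y=y$ on $(0,L)$. Then $\wt y=y$ on $(0,\infty)$. Moreover, there is an isomorphism $J:H_a\to\wt H_{\wt a}$ such that $Ja=\wt a$, and $Je^{tA}=e^{t\wt A}J$, $\wt\OO^TJ=\OO^T$ on $H_a$.
\item[b)] Suppose that $a\ne0$ and that the dual system is exactly controllable in some time $T_1<T$. Let $0<L<T+s(a)$ and $\omega\in\R$. Then there is a triple in $\mathcal K_T$ such that $\wt y=y$ on $(0,L)$, while $\wt A$ has an eigenvalue $z_0$ with $\operatorname{Re}z_0>\omega$ which is a pole of the meromorphic continuation of $\Lp\wt y$.
\end{itemize}
\end{theorem}

For large $\omega$, the point $z_0$ in b) lies in $\rho(A)$ and $\wt y\ne y$. So a record shorter than $T+s(a)$ determines neither the spectrum nor the extension of the observation.

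\begin{proof}
a) Put $S=L-T$ and fix $S'$ with $s(a)<S'<S$. By assumption,
\[
\OO^Te^{\tau A}a=\wt\OO^Te^{\tau\wt A}\wt a,\qquad0\leqslant\tau\leqslant S.
\]
Both observation operators are isomorphisms onto closed subspaces. So $J=(\wt\OO^T)^{-1}\OO^T$ is an isomorphism of $H_a=H_a^S$ onto $\wt H^S_{\wt a}$, and $Je^{\tau A}a=e^{\tau\wt A}\wt a$ for $\tau\leqslant S$.

Let $0\leqslant t\leqslant S-S'$. The equality $Je^{tA}x=e^{t\wt A}Jx$ holds for $x=e^{\tau A}a$ with $\tau\leqslant S'$, and hence for all $x\in H_a^{S'}=H_a$. Since $H_a$ is invariant, iteration gives it for all $t\geqslant0$. Thus $JH_a=\wt H_{\wt a}$, and $\wt\OO^Te^{t\wt A}\wt a=\OO^Te^{tA}a$ for all $t\geqslant0$. The last equality means that $\wt y=y$.

b) We write a delay equation for $y$ and add to it a term which vanishes on the given record.

\emph{Step 1. The delay equation.} Put $\delta=(T-T_1)/2$. The operator $\OO^{T_1}$ is bounded from below and acts into a Hilbert space, so it has a bounded left inverse $\Lambda$. For $g\in L_{2,loc}(\R;Y)$ we define
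\[
\xi_g(r)=e^{T_1A}\Lambda\bigl[g(r-T_1+\cdot)\bigr],\qquad
(Kg)(t)=\frac1\delta\int_{t-2\delta}^{t-\delta}y^{\xi_g(r)}(t-r)\,dr .
\]
The function $\xi_g:\R\to H$ is continuous, and $\|\xi_g(r)\|^2\leqslant c_0\int_{r-T_1}^r\|g\|^2$. The function $Kg$ is well defined as the integral in $r$ of the continuous $L_{2,loc}$-valued function $\delta^{-1}(\mathbf 1_{(\delta,2\delta)}y^{\xi_g(r)})(\cdot-r)$. The Cauchy--Schwarz inequality and admissibility give
\begin{equation}\label{delay}
\int_\alpha^\beta\|Kg\|^2\,dt\leqslant\frac1\delta\int_{\alpha-2\delta}^{\beta-\delta}\|\OO^{2\delta}\xi_g(r)\|^2\,dr\leqslant c\int_{\alpha-T}^{\beta-\delta}\|g\|^2\,dt
\end{equation}
with $c$ independent of $\alpha<\beta$. Also, $K$ commutes with translations. We extend $y$ by zero to $t<0$. For $r\geqslant T_1$ we have $\xi_y(r)=e^{rA}a$, and therefore
\begin{equation}\label{Ky}
Ky=y\quad\text{on }(T,\infty).
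\end{equation}

For $w\in Y$ we have $K(e^{z\cdot}w)=e^{z\cdot}M(z)w$, where
\[
M(z)w=\frac1\delta\int_\delta^{2\delta}e^{-zt}y^{x}(t)\,dt,\qquad x=e^{T_1A}\Lambda\bigl[e^{z(\cdot-T_1)}w\bigr].
\]
The function $M$ is entire, and its values are bounded operators in $Y$. Applying (\ref{delay}) to $e^{z\cdot}w$ with $\beta=0$ and $\alpha\to-\infty$, we get
\begin{equation}\label{symbol}
\|M(z)\|\leqslant\sqrt c\,e^{-\delta\operatorname{Re}z},\qquad\operatorname{Re}z>0.
\end{equation}
Suppose that $g$ vanishes for $t<0$ and that $\|g\|_{L_2(0,t)}$ grows at most exponentially. For large $\operatorname{Re}z$ we then have $\int_\R e^{-zr}g(r-T_1+\cdot)\,dr=e^{z(\cdot-T_1)}\Lp g(z)$, and Fubini's theorem gives $\Lp(Kg)=M\Lp g$.

\emph{Step 2. The new system.} Put $S=\max(L-T,0)$. There is a $\psi\in H^*$ such that $h=h_\psi$ vanishes on $(0,S)$ but not identically. For $S>0$ this follows from $S<s(a)$, and for $S=0$ from $a\ne0$. Choose $f\in L_2(0,T_1;Y^*)$ with $Wf=\psi$. For a vector $b\in Y$, to be fixed later, we put
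\[
(K_bg)(t)=(Kg)(t)+b\int_0^{T_1}\la g(t-T+\tau),f(\tau)\ra\,d\tau .
\]
This operator also commutes with translations and satisfies the final bound in (\ref{delay}), with another constant.

Let $\wt H=L_2(0,T;Y)$. For $x\in\wt H$ the problem
\[
g=x\ \text{ on }(0,T),\qquad g=K_bg\ \text{ on }(T,\infty)
\]
has a unique solution $g_x$, which is found in steps of length $\delta$. By (\ref{delay}), $\|g_x\|_{L_2(0,t)}\leqslant c_1e^{c_1t}\|x\|$. Uniqueness and translation invariance show that the operators $x\mapsto g_x(t+\cdot)|_{(0,T)}$ form a semigroup. It is strongly continuous because translations are continuous in $L_2$. Let $\wt A$ be its generator.

For $x\in D(\wt A)$ the difference quotients of $g_x$ converge in $L_{2,loc}[0,\infty)$ to $g_{\wt Ax}$, so $g_x\in H^1_{loc}[0,\infty)$. Thus $\wt Ox=g_x(0)$ is bounded on $D(\wt A)$, and $\wt Oe^{t\wt A}x=g_x(t)$. Consequently $\wt O$ is admissible and $\wt\OO^T$ is the identity. With $\wt a=y|_{(0,T)}$ we obtain a triple from $\mathcal K_T$.

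The difference $d=\wt y-y$, extended by zero to $t<0$, vanishes for $t<T$. By (\ref{Ky}) and (\ref{conn}), $K_by=y+b\,h(\cdot-T)$ on $(T,\infty)$. Hence
\begin{equation}\label{diff}
d=K_bd+b\,\mathbf 1_{(T,\infty)}\,h(\cdot-T)\quad\text{on }\R.
\end{equation}
The last term vanishes for $t<T+S$. Proceeding in steps of length $\delta$, we get $d=0$ on $(0,T+S)$. So $\wt y=y$ on $(0,L)$ for every $b$.

\emph{Step 3. The choice of $b$.} We may increase $\omega$ so that $\Lp y$ and $\Lp h$ are holomorphic for $\operatorname{Re}z>\omega$ and, by (\ref{symbol}), $I-M(z)$ is invertible there. This choice does not depend on $b$. In this half-plane we put
\[
w(z)=(I-M(z))^{-1}b,\qquad\Delta(z)=1-e^{-zT}\la w(z),\wh f(z)\ra .
\]
Since $T_1<T$, we have $\Delta(z)\to1$ as $z\to+\infty$. For large $\operatorname{Re}z$ the Laplace transform of (\ref{diff}) gives $\Lp d=e^{-zT}\bigl(\la\Lp d,\wh f\ra+\Lp h\bigr)w$. Pairing this with $\wh f$, we find $\Delta\,\bigl(\la\Lp d,\wh f\ra+\Lp h\bigr)=\Lp h$. Therefore
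\begin{equation}\label{pole}
\Lp\wt y(z)=\Lp y(z)+\frac{e^{-zT}\Lp h(z)}{\Delta(z)}\,w(z),
\end{equation}
and the right side is meromorphic for $\operatorname{Re}z>\omega$.

Neither $h$ nor $f$ is zero, so we can choose $z_0$ in this half-plane with $\Lp h(z_0)\ne0$ and $\wh f(z_0)\ne0$. Take $w_0\in Y$ with $\la w_0,\wh f(z_0)\ra=e^{z_0T}$, and put $b=(I-M(z_0))w_0$. Then $w(z_0)=w_0\ne0$ and $\Delta(z_0)=0$, so $z_0$ is a pole of (\ref{pole}). Finally, $g=e^{z_0\cdot}w_0$ satisfies $K_bg=g$. Its restriction to $(0,T)$ is thus an eigenvector of $\wt A$ with the eigenvalue $z_0$.
\end{proof}

The next example shows that the lengths $(m+1)T$ and $T$ are sharp already for skew-adjoint operators with simple spectrum.

\begin{example}\label{circle}
Let $0<\ell\leqslant mT$ and $|\kappa|=1$. In $H=L_2(0,\ell)$ we take
\[
A=\frac d{dx},\qquad a(\ell)=\kappa a(0),\qquad Oa=\bigl(a(j\ell/m)\bigr)_{j=0}^{m-1}.
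\]
The eigenvalues are the solutions of $e^{\lambda\ell}=\kappa$, so different values of $\kappa$ give disjoint spectra. The normalized eigenfunctions form an orthonormal basis. If $a$ is extended by $a(x+\ell)=\kappa a(x)$, the components of the observation are $a(t+j\ell/m)$. Thus $\OO^{\ell/m}$ is unitary, and the dual system is exactly controllable in time $T$.

Let $a=\mathbf 1_{(\ell-\varepsilon,\ell)}$, $0<\varepsilon<\ell$. Its extension does not depend on $\kappa$ on $(0,2\ell-\varepsilon)$, so the record on $(0,\ell+\ell/m-\varepsilon)$ does not depend on $\kappa$. Taking $\ell=mT$, we see that no length below $(m+1)T$ serves all sources. For $\ell=mT$ the operator $\OO^T$ itself does not depend on $\kappa$. As two residual sets always intersect, the length $T$ does not serve residual sets of sources.

Now let $m\geqslant2$, $\kappa=1$ and $T+\varepsilon<\ell<mT$, with $\varepsilon/\ell$ irrational. Then no Fourier coefficient of $a$ vanishes. Since $\ell/m<T$, the spectral controls can be smoothed as in Proposition \ref{bound}. So all the hypotheses of \cite[Theorem 1]{AMM} hold, except that the observation is not scalar. Testing with $\psi=\mathbf 1_{(0,\eta)}$ for small $\eta$ gives $s(a)\geqslant\ell-\varepsilon>T$. By Theorem \ref{main}\,c), every point of $\rho(A)$ is an eigenvalue of (\ref{pencil}) with $S=T$.

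We also note that for $\kappa=1$ we have $s(a)=\ell$ whenever the Fourier coefficients satisfy $|a_k|\geqslant c(1+|k|)^{-N}$ with some $c,N>0$. Indeed, every smooth $\ell$-periodic function is then of the form $h_\psi$. So the set $G$ of Theorem \ref{main}, although residual, omits many natural sources.
\end{example}

\begin{example}
For $\dim Y=\infty$ there may be no finite length that serves all sources. Let
\[
X=\bigcup_{n\geqslant0}\{x\in2^{-n}\Z:\ |x|\geqslant2^n\},\qquad H=Y=\ell_2(X).
\]
Let $A$ be multiplication by $ix$, and let $O=I$. The spectrum is discrete, and the dual system is exactly controllable in any positive time. The set $X$ has $O(r^2)$ points in $[-r,r]$, so $a(x)=x^{-2}$ belongs to $H$. For each $n$ there is a nonzero smooth $2^{n+1}\pi$-periodic function which vanishes on $[0,2^n\pi]$ and has no frequencies in $(-2^n,2^n)$, since the last requirement imposes finitely many linear conditions. This function has the form $h_\psi$. Hence $s(a)=\infty$, and Theorem \ref{time}\,b) applies for every $L$.
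\end{example}

\section{Application to inverse problems.}

\subsection{The Dirichlet spectrum from one wave}

Let $\Omega\subset\R^d$ be a smooth bounded domain contained in a ball of radius $r$, and let $q\in L_\infty(\Omega)$ be real. We consider the problem
\[
u_{tt}-\Delta u+qu=0\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,\qquad(u,u_t)|_{t=0}=a,
\]
in the complex space $H=H_0^1(\Omega)\times L_2(\Omega)$, and observe $y=\partial_\nu u|_{\partial\Omega}\in Y=L_2(\partial\Omega)$. It is known that this observation is admissible and that $\OO^T$ is bounded from below for every $T>2r$, see \cite[Sections 7.1--7.3]{TW}. The operator $A$ generates a group and has a compact resolvent. A number $\lambda$ is its eigenvalue exactly when $-\lambda^2$ is a Dirichlet eigenvalue of $-\Delta+q$.

Let $L>2r$, and write $L=T+S$ with $T>2r$, $S>0$. By Theorem \ref{main}\,b), for $a$ in a dense $G_\delta$ set depending on $q$, the problem (\ref{pencil}) gives the set of all Dirichlet eigenvalues from the record on $(0,L)$. By Theorem \ref{time}\,a), any other real bounded potential and any other initial data with the same record have the same observation for all $t>0$. For $d\geqslant2$ the space $Y$ is infinite dimensional, so the theorem of \cite{AMM} does not cover this problem.

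\subsection{Extension of the inverse data for a hyperbolic system}

Following \cite[Section 4.2]{AMM}, we consider for $U=(u,v)^\top$ the system
\begin{equation}\label{hyp}
U_t=BU_x+P(x)U,\quad0<x<1,\qquad u(0,t)=u(1,t)=0,\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\end{equation}
with the observation $y(t)=(v(0,t),v(1,t))$. Here $H=L_2(0,1;\C^2)$ and $m=2$. We only assume that $P$ is a bounded measurable complex matrix. The operator $A$ is a bounded perturbation of a skew-adjoint operator with compact resolvent. So it generates a group and has discrete spectrum.

\begin{proposition}
If $L>3$, then for every initial state the record on $(0,L)$ determines the excited eigenvalues, their orders, and $y$ on the whole real axis, among all systems (\ref{hyp}) and all initial states. For each $P$ there is a dense $G_\delta$ set of initial states for which the same holds with any $L>1$. The numbers $3$ and $1$ cannot be decreased, even for constant $P$.
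\end{proposition}

\begin{proof}
We use the standard sidewise energy estimate. Let $T>1$ and $U(\cdot,0)\in D(A)$. From $U_x=BU_t-BPU$ we get
\[
\partial_x|U|^2=\partial_t(BU,U)-2\operatorname{Re}(BPU,U).
\]
Since $|(BU,U)|\leqslant|U|^2$, the functions
\[
I_-(x)=\int_x^{T-x}|U(x,t)|^2\,dt,\qquad I_+(x)=\int_{-x}^{T+x}|U(x,t)|^2\,dt
\]
satisfy $I_-'\leqslant2\|P\|_\infty I_-$ and $I_+'\geqslant-2\|P\|_\infty I_+$ on $(0,1/2)$. At $x=0$ both equal $\int_0^T|v(0,t)|^2\,dt$. These inequalities and their analogues at $x=1$ give
\[
c\int_{1/2}^{T-1/2}\|U(\cdot,t)\|_H^2\,dt\leqslant\int_0^T|y(t)|^2\,dt\leqslant c'\int_{-1/2}^{T+1/2}\|U(\cdot,t)\|_H^2\,dt
\]
with $c,c'>0$. As $e^{tA}$ is a group, $O$ is admissible and $\OO^T$ is bounded from below for every $T>1$.

By Proposition \ref{bound}\,b), $s(a)\leqslant2$ for all $a$. By Proposition \ref{baire}, $s(a)=0$ on a dense $G_\delta$ set. Theorems \ref{main} and \ref{time}\,a), with $T$ close to $1$, now give the eigenvalues, their orders and $y$ on $(0,\infty)$.

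For the negative times, let $\psi$ vanish on $H_a$ and let $x\in H_a$. As in Remark \ref{type}, $\la R(z)x,\psi\ra=0$ in $\rho(A)$. Far to the left we have $R(z)x=-\int_0^\infty e^{zt}e^{-tA}x\,dt$, so $\la e^{-tA}x,\psi\ra=0$ for $t\geqslant0$. Thus $H_a$ is invariant under the whole group. The isomorphism $J$ of Theorem \ref{time} therefore intertwines the two groups for all $t\in\R$, and the observations agree on $\R$.

To prove sharpness we take
\[
P=\frac\gamma2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\gamma\in\R\setminus\{0\}.
\]
The functions $\alpha=(v+u)/2$ and $\beta=(v-u)/2$ satisfy $\alpha_t=\alpha_x$ and $\beta_t=-\beta_x+\gamma\beta$, with $\alpha=\beta=v/2$ at both ends. The eigenvalues are $\gamma/2+\pi ik$, $k\in\Z$. For $0<\varepsilon<1$ we take the initial state $\alpha=0$, $\beta=e^{\gamma(x-1)}\mathbf 1_{(0,\varepsilon)}(x)$. Following the characteristics, we find for $t>0$
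\[
v(1,t)=2\sum_{k\geqslant0}e^{k\gamma}\mathbf 1_{(2k+1-\varepsilon,\,2k+1)}(t),\qquad
v(0,t)=2\sum_{k\geqslant0}e^{k\gamma}\mathbf 1_{(2k+2-\varepsilon,\,2k+2)}(t).
\]
The record on $(0,3-\varepsilon)$ does not depend on $\gamma$, while the spectrum and the later observation do. All eigenvalues are excited here, since each of them is a pole of
\[
\Lp v(1,\cdot)(z)=\frac{2e^{-z}(e^{\varepsilon z}-1)}{z\,(1-e^{\gamma-2z})}.
\]

Finally, for any initial state and $0<t<1$ we have $v(0,t)=2\alpha(t,0)$ and $v(1,t)=2e^{\gamma t}\beta(1-t,0)$. So $\OO^1$ is an isomorphism onto $L_2(0,1;\C^2)$ for every $\gamma$. Given two values of $\gamma$ and a residual set of initial states for each, the images of these two sets intersect. Hence a record of length $1$ does not determine the spectrum even on residual sets.
\end{proof}

The scalar method, applied to each trace separately, needs a control time of at least $2$ and hence a record of length at least $4$. The example above shows that the condition $T>2$ in \cite[Section 4.2]{AMM} has to be read as a condition on this control time: a record of length between $2$ and $3$ is not enough in general.

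\end{document}
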